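# Trading qubits for bits in holographic generation of time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic quantum circuit sampling (HQCS) emits a time series of any length from a memory of $N_A$ qubits. Here we determine what it costs to remove qubits from this memory. For Haar-random blocks with $N_B$ output bits per step, any generator of the series that keeps only $N_Q\le N_A-O(\log N_A)$ qubits needs
$$\frac{2^{N_A}N_B}{\max\{2^{N_Q},\sqrt{2^{N_A}N_B}\}}$$
classical bits, and this many suffice, up to logarithmic factors. The law holds once the length $T$ exceeds a constant times $2^{N_A}$. Each qubit removed thus doubles the classical memory, until about half of the qubits are gone. For classical generators and $T\ge4^{N_A}$, we obtain the cost up to a constant factor: $\Theta(\sqrt{2^{N_A}N_B}\log T)$ bits. The lower bounds are unconditional and depend only on the output distribution. They establish an exponential memory advantage of typical holographic circuits over classical sequence models and over smaller quantum ones.

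## I. Introduction

A sequential generator passes all dependence between past and future through its memory. The size of this memory limits what it can learn, whatever the training method.

Zhang, Lee, Finke and Zhuang [1] introduced HQCS as a generator with a fixed quantum memory. They showed that its maximum mean discrepancy (MMD) loss does not concentrate exponentially in the sequence length. They also tested it numerically against two classical models, and asked how the memory of a target process relates to the number of qubits needed to learn it. Two questions remain. Does HQCS outperform *every* classical generator of comparable size? Can a generator with fewer qubits make up the difference with classical bits?

Existing separations do not settle these questions. They use specially designed targets, or inputs that the classical machine cannot anticipate (Appendix A). A generator has no inputs. It may know the target circuit, choose parts of its future in advance, and use internal states unrelated to the wavefunction. A lower bound on the cost of storing the wavefunction therefore does not apply to it.

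In this work, we answer both questions for the Haar-random ensemble studied in Ref. [1]. Our main result is the tradeoff between qubits and bits over all generators. As a complementary result, we find the purely classical cost up to a universal constant, including its growth with $T$.

## II. Generative learning task

The target has a memory register $A$ and a data register $B$, of dimensions $d_A=2^{N_A}$ and $d_B=2^{N_B}$. Step $t$ applies an independent Haar-random unitary $U_t$ to $AB$ and measures $\Pi_z=I_A\otimes|z\rangle\langle z|$, without reset. For a fixed circuit $\mathbf U$, the target distribution is
$$P_{\mathbf U}(z_1,\dots,z_T)=\|\Pi_{z_T}U_T\cdots\Pi_{z_1}U_1|0\rangle\|^2 .$$
Any injective readout gives an equivalent task.

**Definition.** An *$(N_Q,S)$-generator* carries $N_Q$ qubits and a classical label with at most $2^S$ values from one step to the next. At step $t$ it applies a quantum instrument, chosen according to $t$ and the label, which produces $z_t$ and a new label. The initial state and the instruments may depend arbitrarily on $\mathbf U$.

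Time and workspace within a step are unlimited. Earlier outputs and random seeds are available only if they are stored. The case $N_Q=0$ includes time-dependent hidden Markov models, finite-precision recurrent networks, and transformers whose cache is counted as memory.

We measure accuracy in total variation distance (TV) and define the best overlap
$$\mathcal O_{\mathbf U}(N_Q,S)=\sup_Q\,[1-{\rm TV}(P_{\mathbf U},Q)],$$
where $Q$ ranges over the output distributions of $(N_Q,S)$-generators. Let $S_*(N_Q)$ be the least $S$ that gives overlap at least $1/2$.

Throughout, $d_Q=2^{N_Q}$ and $1\le N_B\le\sqrt{d_A}$, and $N_A$ exceeds a universal constant. The letters $c,C$ denote positive universal constants that may change from line to line.

## III. Tradeoff between qubits and bits

**Theorem 1 (Informal version of the memory tradeoff).** *Let $T\ge Cd_A$ and $N_Q\le N_A-3\log_2N_A-C$. For at least 99% of circuits,*
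$$\frac{c}{N_A^2}\,\frac{d_AN_B}{\max\{d_Q,\sqrt{d_AN_B}\}}\le S_*(N_Q)\le C\log T\,\frac{d_AN_B}{\max\{d_Q,\sqrt{d_AN_B}\}} .$$
*Below the lower bound, the expected overlap is at most $2e^{-cT/d_A}$.*

The formal upper and lower bounds are proved in Appendices B and D. The condition on $T$ is necessary, because for $T\ll d_A$ the series is close to uniform [2].

The upper bound comes from purification. Given the last $k$ outcomes, the memory lies near a subspace of dimension about $d_A/k$. A generator can store these outcomes in $kN_B$ bits and keep only that subspace in its qubits.

The lower bound uses a feature of the Born rule. The probability of a past and a future is proportional to the squared modulus of an amplitude $X$. Hence the density of $X$ has a quadratic zero at the origin. We show that no generator with too little memory can reproduce this zero.

The theorem has two consequences for learning a random HQCS target.

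- An HQCS model with at most $N_A-3\log_2N_A-C$ memory qubits cannot learn it, regardless of depth, data or optimizer.
- Adding ${\rm poly}(N_A)$ classical bits saves only $O(\log N_A)$ qubits.

## IV. Memory cost of classical generators

**Theorem 2 (Informal version of the classical memory cost).** *Let $T\ge Cd_A$. For at least 99% of circuits,*
$$c\sqrt{d_AN_B}\,\log(T/d_A)\le S_*(0)\le C\sqrt{d_AN_B}\,\log T .$$
*For $T\ge d_A^2$ and $d_Q\le c\sqrt{d_AN_B}$, one has $S_*(N_Q)=\Theta(\sqrt{d_AN_B}\log T)$.*

The formal lower bound is proved in Appendix E. At fixed register size, a hidden Markov model therefore needs $T^{\Theta(\sqrt{d_AN_B})}$ states. Giving it $N_A/2-C$ qubits changes only the constant in the exponent.

For $N_B=1$ and $T=Cd_A$, the target uses $\log_2T+O(1)$ qubits and ${\rm poly}(T)$ gates. Every classical generator of it needs $\Omega(\sqrt T)$ bits.

## V. Discussion

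An exponential memory advantage is typical of holographic circuits and requires no engineered task or complexity assumption. The same bounds show how much of the quantum register can be replaced by the recent measurement record.

The results have limits. The constants are large, so the bounds do not certify the eight-qubit experiments of Ref. [1]. They concern total variation and do not imply a gap in MMD. Logarithmic factors remain in Theorem 1, and in Theorem 2 when $T=d_A^{1+o(1)}$. Finally, Haar-random blocks need exponentially many gates in $N_A$. Whether shallow blocks obey the same tradeoff is open.

## Appendix A: On related works

Zhang and Zhuang [2] computed collision probabilities for this ensemble. Its slow purification, including the effective dimension $d_A/k$, is studied in Refs. [3–5]. Choi and Park [6] proved sampling hardness for a designed holographic family under complexity assumptions.

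Ambainis et al. [7] gave an exponential separation for sampling one specific correlation. Separations for designed sequence models appear in Refs. [8–10]. Bounds of order $2^n$ bits against $n$ qubits are known when a state and a measurement are supplied as inputs [11,12]. Recent streaming separations also use external inputs [13,14].

Hybrid generation of bipartite correlations is studied in Ref. [15]. Ref. [16] reports non-matching hybrid bounds for the task of Ref. [10]. None of these works gives a generation lower bound for typical circuits.

Several of our tools have precedents.

- Nearly orthogonal samples are used to prove anticoncentration of inner products in work on the gap-Hamming problem [17,18].
- The sign sketch is random-hyperplane rounding [19].
- Exterior powers and negative moments of projective distances are standard for random matrix products [20,21].
- Lemma 16 combines a continuous inner-product extractor [22], the use of Beckner's inequality [23] by Bobkov and Chistyakov [24], and an inequality of Lions and Villani [25].

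## Appendix B: Upper bound on the memory

In the remaining appendices we write
$$D=d_A,\qquad q=d_B,\qquad d=Dq,\qquad m=\sqrt{DN_B}\in[D^{1/2},D^{3/4}],$$
and $\hat u=u/|u|$. Given the outcomes, step $t$ acts on $A$ by $K_t=\langle z_t|U_t|z_{t-1}\rangle$.

**Theorem 3 (Formal upper bound).** *For $d_Q\le D$ and $0<\epsilon<1$, there is an $(N_Q,S)$-generator with $\mathbb E_{\mathbf U}{\rm TV}\le\epsilon$ and*
$$S\le\frac{Cm^2\ln(4T/\epsilon)}{\max\{d_Q,m\}} .$$

Lemmas 4 and 5 control products of blocks. Lemma 6 converts qubits into bits.

**Lemma 4 (One block).** *Let $K=\Pi_zU$ with $U$ Haar random, and let $\phi_0,\dots,\phi_{i-1}$ be orthonormal, with $i\le D$. Let $b_l$ be the squared distance from $K\phi_l$ to the span of $K\phi_0,\dots,K\phi_{l-1}$. The $b_l$ are independent ${\rm Beta}(D-l,d-D)$ variables. For integers $p\ge1$,*
$$\mathbb E\,qb_l\le e^{-l/2D},\qquad \mathbb E(qb_0)^p\le e^{p^2/2D},\qquad \mathbb E(qb_l)^{-p}\le e^{2p(l+p)/D},\tag{B1}$$
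*where the last bound requires $l+p\le D/2$.*

In particular, $K$ multiplies the Gram determinant of any $i$ linearly independent vectors by a factor distributed as $\prod_{l<i}b_l$.

*Proof.* Given $U\phi_0,\dots,U\phi_{l-1}$, the vector $U\phi_l$ is uniform on the unit sphere of their orthogonal complement, which has dimension $d-l$. This complement meets the range of $\Pi_z$ in dimension $D-l$, and $b_l$ is the squared projection onto the intersection. This gives the law of $b_l$.

The three moments equal
$$\frac{1-l/D}{1-l/d},\qquad\prod_{a=0}^{p-1}\frac{1+a/D}{1+a/d},\qquad\prod_{a=1}^p\frac{1-(l+a)/d}{1-(l+a)/D},$$
and $d\ge2D$ gives (B1). ∎

**Lemma 5 (Spectrum of a product).** *Let $K$ be a product of $k$ consecutive $K_t$ with fixed outcomes. Let $W=q^kK^\dagger K$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and elementary symmetric polynomials $e_i$. Then $\mathbb E\,{\rm Tr}\,W=D$ and*
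$$\mathbb E\,e_i\le\binom Di e^{-ki(i-1)/4D},\qquad \mathbb E\sum_{i>n}\lambda_i\le De^{-kn/4D}.\tag{B2}$$
*For $i\le D/2$,*
$$\mathbb E\ln\Big[e_i\Big/\binom Di\Big]\ge-\frac{ki(i+1)}D.\tag{B3}$$

*Proof.* The polynomial $e_i$ is the sum of the principal $i\times i$ minors of $W$. Each minor is a product of $k$ independent copies of $\prod_{l<i}qb_l$. This gives the trace and the first bound.

Removing at most $n$ eigenvalues leaves a sum of at least $\sum_{i>n}\lambda_i$. Hence $(n+1)!\,e_{n+1}\ge(\sum_{i>n}\lambda_i)^{n+1}$, and Jensen's inequality gives the second bound.

For (B3), use concavity of the logarithm and $\mathbb E\ln(qb_l)\ge-\ln\mathbb E(qb_l)^{-1}\ge-2(l+1)/D$. ∎

**Lemma 6 (Qubits into bits).** *Every $(N_Q,S)$-generator is within total variation $\epsilon$ of a classical generator with $S+2d_Q\log_2(1+2T/\epsilon)$ bits.*

*Proof.* Sample a pure component of the initial state and a Kraus index at each step, so that the state stays pure. Before each step, round it to an $(\epsilon/T)$-net of the unit sphere with at most $(1+2T/\epsilon)^{2d_Q}$ points. Introducing the $T$ roundings one at a time, in chronological order, changes the output by at most $\epsilon/T$ each. ∎

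*Proof of Theorem 3.* Let $n$ be the least power of two that is at least $\max\{d_Q,m\}$. Divide time into intervals of $k=\lceil8D\ln(4T/\epsilon)/n\rceil$ steps. Let $w$ list the outcomes of an interval and the outcome preceding it. Let $K_w$ be the corresponding product, and let $\Pi_w$ project onto its $n$ leading left singular vectors.

Run the target circuit and measure $\Pi_w$ at the end of each interval. On failure, replace the memory by a fixed vector in the range of $\Pi_w$. The memory then always lies in a subspace of dimension at most $n$, determined by the last $2k$ outcomes. This defines a $(\log_2n,2kN_B)$-generator.

The state $\phi$ entering an interval is independent of that interval's blocks. The added measurement moves the outgoing state by at most $2|(I-\Pi_w)K_w\phi|/|K_w\phi|$ in trace distance. By Cauchy–Schwarz, right unitary invariance of $K_w$, and (B2), its mean is at most
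$$2\Big(\mathbb E\sum_w|(I-\Pi_w)K_w\phi|^2\Big)^{1/2}=2\Big(\frac1D\,\mathbb E\sum_{i>n}\lambda_i\Big)^{1/2}\le\frac{\epsilon}{2T},$$
where the sum runs over the $q^k$ new outcome words. Introducing the measurements one at a time gives total error at most $\epsilon/2$. If $d_Q<m$, apply Lemma 6 with error $\epsilon/2$. ∎

## Appendix C: Reduction to one cut

This section reduces both lower bounds to the approximation of one matrix and introduces the test used in both.

Consider a window of $L=2\ell+k$ steps with a fixed pure input. Split its outcomes as
$$x=(z_1,\dots,z_{\ell-1}),\qquad w=(z_\ell,\dots,z_{\ell+k}),\qquad y=(z_{\ell+k+1},\dots,z_L).$$
Their probability is $|F_yK_wu_x|^2$. Here $u_x\in\mathbb C^D$ is the unnormalized memory after step $\ell$, $K_w=K_{\ell+k}\cdots K_{\ell+1}$, and $F_y=K_L\cdots K_{\ell+k+1}$. The three factors depend on disjoint sets of blocks. We suppress the dependence of $u_x$ and $F_y$ on the end letters of $w$.

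Call a matrix *admissible* if
$$Q(x,y)=\sum_{h=1}^M{\rm Tr}[A_h(x)B_h(y)],\qquad\sum_yB_h(y)=I,\qquad M=\lfloor2^S\rfloor,\tag{C1}$$
where the $A_h(x)$ and $B_h(y)$ are positive semidefinite $d_Q\times d_Q$ matrices.

Given any output before the window, every slice $Q(\cdot,w,\cdot)$ of a generator's window distribution is admissible. Indeed, $h$ and $A_h(x)$ are its label and unnormalized state after step $\ell+k$, and $B_h$ is the measurement performed by the remaining steps.

For a fixed matrix $K$ with ${\rm Tr}\,K^\dagger K=1$, define
$$P_K(x,y)=qD\,|F_yKu_x|^2,\qquad\delta(K)=\mathbb E\inf_{Q\text{ admissible}}\|P_K-Q\|_1 .$$
By Haar invariance, $\delta(K)$ does not depend on the input or the end letters. Near-minimizers can be chosen measurably from a countable dense set.

**Lemma 7 (Amplification).** *Let $\delta_*=\mathbb E[D^{-1}{\rm Tr}W\cdot\delta(K/\|K\|_F)]$, with $K$ and $W$ as in Lemma 5, and $K=I$ if $k=0$. Then*
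$$\mathbb E\,\mathcal O_{\mathbf U}(N_Q,S)\le2\exp(-\delta_*^2T/16L).$$

*Proof.* Each of the $q^{k+1}$ slices of the target equals $(\|K_w\|_F^2/qD)P_{K_w/\|K_w\|_F}$. The expected $\ell_1$ distance from the target window to the distributions with admissible slices is therefore at least $\delta_*$.

Let $a>0$ be the supremum of $\sum\sqrt{PQ}$ over those distributions. Since $1-\sum\sqrt{PQ}\ge\|P-Q\|_1^2/8$, we have $\mathbb Ea\le1-\delta_*^2/8$ for every input.

Now keep only the first $\lfloor T/L\rfloor$ windows, which cannot decrease the overlap. Let $G(z)$ be the product of their values of $a$, evaluated at the target's conditional input states. For every generator, summing from the last window backwards gives $\sum_z\sqrt{PQ}/G\le1$. Cauchy–Schwarz then gives
$$\sum\min(P,Q)\le\sum P^{3/4}Q^{1/4}\le\Big(\sum PG\Big)^{1/2}.$$
The right side does not depend on the generator. Distinct windows use independent blocks, so $\mathbb E\sum PG\le(1-\delta_*^2/8)^{\lfloor T/L\rfloor}$. Finally, $\delta_*\le1$ because $Q=0$ is admissible. ∎

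We next replace the future by a vector. Put
$$\mu(x)=q|u_x|^2,\qquad v_{y,i}=F_y^\dagger|i\rangle,\qquad\nu(y,i)=|v_{y,i}|^2/D .$$
Then $\nu$ is a probability distribution. Extend $P_K$ and $Q$ by drawing $i$ from $\nu(i|y)$, which preserves distances and admissibility. From now on, $y$ includes $i$.

Let $R$ be the measure ${\rm Haar}(d\mathbf U)\mu(x)\nu(y)$, and set
$$X=D\langle\hat v_y,K\hat u_x\rangle,\qquad P'(x,y)=|X|^2\mu(x)\nu(y).$$

**Lemma 8 (Vector representation).**

1. *$R$ is a probability measure, under which $\hat u$ and $\hat v$ are independent and uniform. The total mass $|\mu|$ satisfies $\mathbb E|\mu|^p\le e^{p^2/2D}$.*
2. *The weighted family $(\nu,\hat v)$ is an average of families, each distributed as $(\mu,\hat u)$.*
3. *$\mathbb E_R|X|^2=1$ and $\mathbb E_R|X|^4\le4$. Hence $\mathbb EP'(\mathcal B)\le2R(\mathcal B)^{1/2}$ for every event $\mathcal B$.*
4. *$\mathbb E\|P_K-P'\|_1\le2e^{-\ell/4D}$.*

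*Proof.* (1) Replacing $U_\ell$ by $(V\otimes I)U_\ell$ rotates all $u_x$ together and preserves $\mu$. The future has the corresponding invariance. Also, $|\mu|$ is a convex combination of copies of $qb_0$, so it has mean one and (B1) applies.

(2) For each of the $d$ values of $(i,z_L)$, the vectors $v$ are those produced by the reversed adjoint circuit from the input $|i,z_L\rangle$. Moreover, $\nu=q|v|^2/d$.

(3) Let $Z_n$ be $\sqrt n$ times one coordinate of a uniform unit vector in $\mathbb C^n$. Its density is
$$\frac{n-1}{\pi n}\,(1-|\zeta|^2/n)_+^{n-2}.\tag{C2}$$
Under $R$, the variable $X$ has the law of $\varrho Z_D$, where $\varrho=\sqrt D|K\hat u|$ is independent of $Z_D$. The variable $\varrho^2$ is a convex combination of copies of $|Z_D|^2$. Now use $\mathbb E|Z_D|^2=1$ and $\mathbb E|Z_D|^4\le2$.

(4) Let $\rho=F^\dagger F/{\rm Tr}F^\dagger F$, which is the average of $\hat v\hat v^\dagger$ over $i$. Then $P_K=\mu\nu D^2\langle K\hat u,\rho K\hat u\rangle$. The two rotation invariances give the first inequality in
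$$\mathbb E\|P_K-P'\|_1\le\mathbb E_R\|\rho-\hat v\hat v^\dagger\|_1\le2\,\mathbb E_R\sqrt{1-{\rm Tr}\rho^2}=\frac2D\,\mathbb E\sqrt{2e_2}.$$
The second follows from $\|\rho-\hat v\hat v^\dagger\|_1\le2(1-\langle\hat v,\rho\hat v\rangle)^{1/2}$ by averaging over $i$. Here $e_2$ refers to a product of $\ell$ blocks, so (B2) finishes the proof. ∎

The test function is
$$\Phi_r(\zeta)=e^{-|\zeta|^2/r^2}-4r^{-2}e^{-|\zeta|^2/r^4},\qquad0<r<1.$$
It is bounded by $4r^{-2}$ and is $5r^{-4}$-Lipschitz. For a density $f$ on $\mathbb C$,
$$\int\Phi_rf=\pi r^2(f_r-4f_{r^2}),\qquad f_t:=\frac1{\pi t^2}\int f(\zeta)e^{-|\zeta|^2/t^2}d\zeta.\tag{C3}$$

**Lemma 9 (The target passes the test).** *There is a universal $c_1>0$ such that $\mathbb E\int\Phi_r(X)\,dP'\ge c_1r^4$ for every $K$ and every $r$ below a universal constant.*

*Proof.* Equation (C2) gives $\mathbb E|Z_D|^{-3/2}\le5$, and convexity gives $\mathbb E\varrho^{-3/2}\le5$. Since $\mathbb E\varrho^2=1$, we have $\varrho\in[1/8,2]$ with probability at least $1/2$. The density of $X$ under $R$ is therefore at least $c$ on $|\zeta|\le1/8$, so the positive term of $\Phi_r$ contributes at least $cr^4$.

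For the negative term, use $|\zeta|^2e^{-|\zeta|^2/r^4}\le Cr^7|\zeta|^{-3/2}$ and $\mathbb E_R|X|^{-3/2}\le25$. Its contribution is $O(r^5)$. ∎

## Appendix D: Lower bound for generators with qubits

**Theorem 10 (Formal lower bound in Theorem 1).** *If*
$$d_Q\le\frac{cD}{N_A^3}\qquad\text{and}\qquad S\le\frac{cm^2}{N_A^2\max\{d_Q,m\}},$$
*then $\mathbb E\,\mathcal O_{\mathbf U}(N_Q,S)\le2e^{-cT/D}$ for every $T$.*

Lemma 11 shows that no small subspace is close to many conditional states. Lemma 12 deduces that sets of pairs $(x,y)$ described by short labels cannot pass the test. We then decompose an admissible matrix into such sets.

**Lemma 11 (Subspace avoidance).** *There is a universal $c_2\in(0,1)$ with the following property. If positive integers $b$ and $J\le\ell$ satisfy $J(b+mN_A)\le c_2D$, then*
$$\mathbb E\sup_{\dim F\le b}\mu\{x:|\Pi_F\hat u_x|^2>1/2\}\le2Dq^{1-J},$$
*where $\Pi_F$ projects onto the subspace $F$. The same bound holds for $\nu$.*

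*Proof.* Conditioning on the first $\ell-J$ blocks and outcomes reduces the claim to $\ell=J$, with some input $\phi$. For a word $x$ of length $t\le J$, let
$$\xi_x=q^{t/2}\Pi_{z_t}U_t\cdots\Pi_{z_1}U_1\phi .$$
For a set $\mathcal A$ of $a\le16b$ words of equal length, let $V(\mathcal A)$ be the Gram determinant of these vectors.

Words with different last letters give orthogonal vectors. So $V(\mathcal A)$ factorizes over the classes of words with a common last letter. Keep a largest class and set the others aside. Delete the last letter in the kept class, and repeat down to the empty word. By Lemma 4,
$$V(\mathcal A)=Z(\mathcal A)\prod_{\mathcal A'\text{ set aside}}V(\mathcal A').\tag{D1}$$
Only one class is kept per step, so $Z(\mathcal A)$ is a product of at most $Ja$ *independent* variables $qb_l$ with $l<a$. The classes set aside have size at most $a/2$ each and at most $a$ in total.

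Put $p=\lceil m\rceil$ and $\tau=7Jm/D$, so that $2Jp/D+3J\ln q/p\le\tau$. By (B1), $\mathbb EZ^{-p}\le e^{2pJa(a+p)/D}$. Therefore
$$\Pr[\ln Z(\mathcal A)<-2Ja^2/D-\tau a]\le q^{-3Ja}.$$
Similarly, $\Pr[|\xi_x|^2>e^\tau]\le q^{-3J}$ for each word of length $J$. There are at most $2q^{Ja}$ sets of size $a$. Hence none of these events occurs, except with probability $5q^{-2J}$. In that case, induction on $a$ in (D1) gives, for all $\mathcal A$,
$$\ln V(\mathcal A)\ge-4Ja^2/D-\tau a\log_2(2a).$$
For small $c_2$, any $a=16b$ distinct words of length $J$ thus give unit vectors with Gram determinant greater than $e^{-a/3}$.

Suppose that all of these vectors have $|\Pi_F\hat u_x|^2>1/2$. Their Gram matrix has trace $a$, and its $b$ largest eigenvalues sum to at least $a/2$. By the arithmetic–geometric mean inequality, its determinant is at most $16^b(8/15)^{15b}<e^{-a/3}$, a contradiction.

So fewer than $16b$ words are close to any $F$, and each has $\mu(x)\le2q^{1-J}$. On the exceptional event we use $|\mu|\le q$. This proves the bound for $\mu$, and Lemma 8(2) gives it for $\nu$. ∎

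We now fix the parameters. Use no middle steps, so that $K=I/\sqrt D$ and $X=\sqrt D\langle\hat v,\hat u\rangle$.

By (C2), the density $f$ of $\zeta_0+\sigma Z_n$ has $f^{1/4}$ uniformly Lipschitz for $\zeta_0\in\mathbb C$, $\sigma\in[1/2,2]$ and $n\ge12$. Thus $f(\zeta)\le4f(\zeta')+C|\zeta-\zeta'|^4$, and (C3) gives $\int\Phi_rf\le Cr^6$. Fix a universal $r$ so small that Lemma 9 applies and, for all these parameters,
$$\mathbb E\,\Phi_r(\zeta_0+\sigma Z_n)\le\eta:=c_1r^4/8.\tag{D2}$$
Put $\Psi=\Phi_r-3\eta$, $H=4r^{-2}+3\eta$ and $\delta=\eta/4H$. For a large constant $C_1$, define
$$s=\lceil C_1N_A^2\max\{d_Q,m\}\rceil,\qquad J=\lfloor c_2D/3s\rfloor,\qquad\Lambda=q^{(J-1)/10}.$$
Let $\ell=\lceil4D\ln(2/\delta)\rceil$. If the constant in Theorem 10 is small enough in terms of $C_1$, its hypotheses give
$$s\le D/4,\qquad\Lambda\ge D,\qquad M\le\sqrt\Lambda,\qquad\log_2\Lambda\le s/N_A^4.\tag{D3}$$

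For strings $\sigma_1,\sigma_2,\sigma_3\in\{\pm1\}^k$, let $h_i$ be the relative Hamming distance between $\sigma_i$ and $\sigma_3$. Set
$${\rm est}(\sigma_1,\sigma_2,\sigma_3)=(\cos^2\pi h_1+\cos^2\pi h_2)^{1/2}.$$
A *$k$-bit set* is a set of the form
$$\{(x,y):{\rm est}(\sigma_1(x),\sigma_2(x),\sigma_3(y))>\theta\},$$
for arbitrary labelings $\sigma_i$ and any real $\theta$. We allow $x$ and $y$ to carry auxiliary indices. An inequality such as $\alpha\le\Lambda\mu$ then refers to the marginal on $x$.

**Lemma 12 (Short labels fail the test).** *There is an event $\mathcal G$ of circuits, of probability at least $1-2/\Lambda$, on which the following holds. For all subprobability measures $\alpha\le\Lambda\mu$ and $\beta\le\Lambda\nu$, all $k\ge1$, and all $k$-bit sets $E$,*
$$\int_E\Psi(X)\,d\alpha\,d\beta\le C_2k/s .$$
*The constant $C_2$ does not depend on $C_1$.*

*Proof.* **Step 1: an array.** Consider $x_1,\dots,x_s$ and $y_1,\dots,y_s$ under the measure ${\rm Haar}(d\mathbf U)\mu^{\otimes s}\nu^{\otimes s}$. Its mass is at most $e^s$ by Lemma 8(1). Write $u_i,v_l$ for the corresponding unit vectors, and put
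$$X_{il}=\sqrt D\langle v_l,u_i\rangle,\qquad F_{il}={\rm span}(u_1,\dots,u_{i-1},v_1,\dots,v_{l-1}).$$
Let $\chi_{il}$ indicate that $u_i$ and $v_l$ both have squared projection at most $1/2$ on $F_{il}$.

Condition on all $v_l$ and on the Gram matrix of the $u_i$. The tuple $(u_i)$ is then a Haar-random rotation of a fixed tuple. Visit the pairs $(i,l)$ in lexicographic order. Before visiting $(i,l)$, reveal $u_1,\dots,u_{i-1}$ and $\Pi_{F_{il}}u_i$.

These data determine $\chi_{il}$ and all earlier entries. The rest of $u_i$ is uniform on a sphere in $F_{il}^\perp$, which has dimension $n\ge D/2$. If $\chi_{il}=1$, then $X_{il}$ has the conditional law of $\zeta_0+\sigma Z_n$ with $\sigma\in[1/2,2]$.

By (D2), $\Phi_r(X_{il})-2\eta$ then has conditional mean at most $-\eta$, and its modulus is at most $H$. Let $\kappa=\eta/H^2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, every fixed pattern $\mathcal E\subset[s]^2$ satisfies
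$$\mathbb E\,e^{\kappa Y(\mathcal E)}\le1,\qquad Y(\mathcal E):=\sum_{(i,l)\in\mathcal E}\chi_{il}\,(\Phi_r(X_{il})-2\eta).$$

The patterns cut out by $k$-bit sets belong to a fixed family of size at most $2^{3sk}(s^2+1)$. Call the array *bad* if $Y(\mathcal E)>Cs(k+\log_2\Lambda)$ for some $k$ and some pattern in this family. For large $C$, Markov's inequality and a union bound show that bad arrays have mass at most $\Lambda^{-14s}$.

**Step 2: change of measure.** Let $\mathcal G$ consist of the circuits for which both of the following hold:

- $\mu^{\otimes s}\nu^{\otimes s}({\rm bad})\le\Lambda^{-13s}$.
- The two suprema in Lemma 11, with $b=2s$, sum to at most $\Lambda^{-7}$.

The latter sum has mean at most $4D\Lambda^{-10}\le\Lambda^{-8}$. Thus $\Pr(\mathcal G^c)\le2/\Lambda$.

Fix a circuit in $\mathcal G$ and *probability* measures $\alpha\le\Lambda^6\mu$ and $\beta\le\Lambda^6\nu$. Draw the array from $\alpha^{\otimes s}\beta^{\otimes s}$. It is bad with probability at most $\Lambda^{-s}$. Since $F_{il}$ is independent of $x_i$ and $y_l$, we also have $\Pr(\chi_{il}=0)\le1/\Lambda$. Averaging over the $s^2$ entries gives
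$$\int_E(\Phi_r-2\eta)\,d\alpha\,d\beta\le\frac{C(k+\log_2\Lambda)}s+\frac{2H}\Lambda.\tag{D4}$$

**Step 3: removing $\log_2\Lambda$.** Let $\alpha,\beta$ be as in the statement. Suppose first that $k\ge\log_2\Lambda$. If either measure has mass below $\Lambda^{-5}$, the claim is immediate. Otherwise, normalize both and apply (D4).

If $k<\log_2\Lambda$, the label values partition $E$ into at most $\Lambda^3$ rectangles. Those with a side of mass below $\Lambda^{-5}$ contribute at most $H\Lambda^{-2}$ in total. On each remaining rectangle, normalize the two sides and apply (D4) to the whole space, which is a 1-bit set. By (D3), the right side of (D4) is below $\eta$. Hence the integral of $\Psi$ over this rectangle is negative. ∎

*Proof of Theorem 10.* By Lemma 7, it suffices to show $\delta(I/\sqrt D)\ge\delta$. Suppose not. Lemma 8(4) then gives a circuit-dependent admissible $Q$ with $\mathbb E\|P'-Q\|_1\le2\delta$.

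Diagonalize the matrices in (C1), and treat the eigenvector indices as auxiliary indices. This writes
$$Q=\sum_h\pi_h\,\omega_h\,\alpha_h\otimes\beta_h,\qquad\omega_h=d_Q|\langle a_h(x),b_h(y)\rangle|^2 .$$
Here $a_h,b_h$ are the unit eigenvectors and $\pi_h=\sum_x{\rm Tr}A_h(x)$. The probability measures $\alpha_h,\beta_h$ are the eigenvalues divided by $\pi_h$ and $d_Q$, respectively. We have $\int\omega_h\,d\alpha_hd\beta_h=1$ and $\mathbb E\sum_h\pi_h\le2$.

Let $\mathcal B$ be the event that the circuit lies outside $\mathcal G$, or that $\alpha_h(x)>\Lambda\mu(x)$ or $\beta_h(y)>\Lambda\nu(y)$ for some $h$. Then
$$R(\mathcal B)\le\big(\mathbb E|\mu|^2\cdot2/\Lambda\big)^{1/2}+2M/\Lambda\le4\Lambda^{-1/2}.$$
So $\mathbb EP'(\mathcal B)\le\delta$ by Lemma 8(3).

Fix a circuit in $\mathcal G$ and an index $h$, which we drop from the notation. Restrict $\alpha$ and $\beta$ to the rows and columns not excluded by $\mathcal B$. The restrictions satisfy the hypotheses of Lemma 12.

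We now express $\omega$ through $k$-bit sets. Draw $k$ standard Gaussian vectors $g$. Label $x$ by the signs of ${\rm Re}\langle g,a\rangle$ and ${\rm Re}\langle g,ia\rangle$, and label $y$ by the signs of ${\rm Re}\langle g,b\rangle$. Two signs differ with probability equal to the angle between the vectors divided by $\pi$. Hoeffding's inequality therefore gives
$$\Pr_g\big[\,\big|{\rm est}-|\langle a,b\rangle|\big|>t\,\big]\le4e^{-kt^2/\pi^2}.$$
For $\theta\ge\theta_0:=\sqrt{\delta/d_Q}$, choose
$$k(\theta)=\lceil\pi^2(\delta\theta)^{-2}\ln(4d_Q/\delta)\rceil .$$
The error then exceeds $\delta\theta$ with probability at most $\delta/d_Q$. Define
$$\bar\omega=d_Q\int_{\theta_0}^12\theta\,\Pr_g[{\rm est}_{k(\theta)}>\theta]\,d\theta .$$

Compare this with $\omega=d_Q\int_0^12\theta\,\mathbf 1\{|\langle a,b\rangle|>\theta\}\,d\theta$. The range $\theta<\theta_0$ contributes at most $\delta$ to the difference. The range $\big||\langle a,b\rangle|-\theta\big|\le\delta\theta$ contributes at most $5\delta\omega$. The rest contributes at most $\delta$. Thus $|\bar\omega-\omega|\le2\delta+5\delta\omega$ pointwise.

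Applying Lemma 12 for each $\theta$ and each choice of Gaussian vectors gives
$$\int\bar\omega\Psi\,d\alpha\,d\beta\le\frac{C_2d_Q}s\int_{\theta_0}^12\theta k(\theta)\,d\theta\le\frac{Cd_Q\ln^2(4d_Q/\delta)}{\delta^2s}\le\delta,$$
once $C_1$ is large. Hence $\int\omega\Psi\,d\alpha\,d\beta\le8H\delta$. Summing over $h$ gives $\mathbb E\int_{\mathcal B^c}\Psi\,dQ\le16H\delta$.

Lemma 9 now yields
$$5\eta\le\mathbb E\int\Psi\,dP'\le H\delta+2H\delta+16H\delta=\tfrac{19}4\eta,$$
a contradiction. ∎

Theorem 1 follows from Theorems 3 and 10 by Markov's inequality.

## Appendix E: Lower bound for classical generators

**Theorem 13 (Formal lower bound in Theorem 2).** *There is a universal $r_0>0$ such that, for $0<r\le r_0$ and $S\le cm\ln(1/r)$,*
$$\mathbb E\,\mathcal O_{\mathbf U}(0,S)\le2\exp(-r^{17}T/D).$$

The proof uses the test at the small scale $r$. Lemma 14 shows that conditioning on the middle word leaves about $m$ relevant coordinates. Lemma 15 shows that the past and future are spread out in these coordinates. Lemma 16 shows that spread-out product measures fail the test.

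Set
$$j=\Big\lfloor\frac m{240000}\Big\rfloor,\quad n=40000j,\quad k=\Big\lfloor\frac{D\ln(1/r)}{240j}\Big\rfloor,\quad\ell=\lceil28D\ln(1/r)\rceil,\quad\sigma=r^9 .$$
Then $n\le m/6$, and $j\ge2016$ for large $N_A$.

**Lemma 14 (Middle spectrum).** *With probability at least $1/4$, we have ${\rm Tr}W\ge Dr^{1/6}/500$, and the numbers $s_i^2=\lambda_i/{\rm Tr}W$ satisfy*
$$\sum_{i>n}s_i^2\le r^{18},\qquad js_{2j}^2\ge cr^{1/6}.\tag{E1}$$

*Proof.* Let $Y=e_{4j}/\binom D{4j}$. Lemma 5 gives $\mathbb E(\ln Y)_+\le\mathbb EY\le1$, and hence $\mathbb E(\ln Y)_-\le1+20kj^2/D$. By Markov's inequality, each of the following fails with probability at most $1/4$:
$${\rm Tr}W\le4D,\qquad\sum_{i>n}\lambda_i\le4Dr^{20},\qquad Y^{1/(2j)}\ge e^{-2}r^{1/6}.$$

Assume all three, and put $\Sigma=\sum_{i>2j}\lambda_i$. Every monomial of $e_{4j}$ contains at most $2j$ of the leading $2j$ eigenvalues. Therefore
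$$Y\frac{(D/2)^{4j}}{(4j)!}\le e_{4j}\le\sum_{l\le2j}\frac{({\rm Tr}W)^l\,\Sigma^{4j-l}}{l!\,(4j-l)!}\le\frac{2^{4j}(\Sigma\,{\rm Tr}W)^{2j}}{(4j)!}.$$
This gives ${\rm Tr}W\ge\Sigma\ge Dr^{1/6}/500$. Finally, $\lambda_{2j}\ge(\Sigma-4Dr^{20})/n$, and (E1) follows for small $r_0$. ∎

Fix a normalized $K$ whose singular values $s_i$ obey (E1). Let $\tilde u\in\mathbb C^n$ consist of the first $n$ coordinates of $\sqrt D\hat u$ in the right singular basis, plus independent noise $\sigma g$. Here $g$ has density $\gamma(g)=\pi^{-n}e^{-|g|^2}$. Define $\tilde v$ in the same way from $\hat v$ and the left singular basis. We include the noise in $R$, $P'$ and $Q$.

Put $\tilde X=\sum_{i\le n}s_i\overline{\tilde v_i}\tilde u_i$. The terms of $X-\tilde X$ are uncorrelated under $R$, so
$$\mathbb E_R|X-\tilde X|^2\le\sum_{i>n}s_i^2+3\sigma^2\le4r^{18}.\tag{E2}$$

**Lemma 15 (Spread).** *Let $\Xi\subset\mathbb C^n$ be a set that may depend on the circuit, with $\gamma(\Xi)\le\epsilon$. Then $R(\tilde u\in\Xi)$ and $R(\tilde v\in\Xi)$ are at most $C_3^n\epsilon^{1/6}$.*

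*Proof.* Write $\Delta(\phi,\phi')=1-|\langle\hat\phi,\hat\phi'\rangle|^2$. Let $\phi,\phi'$ be linearly independent unit vectors, and let $G=\Pi_zU$. Lemma 4 gives $|G\phi|^2=b_0$ and
$$\Delta(G\phi,G\phi')=\Delta(\phi,\phi')\,b_1/|G\phi'|^2 .$$
Cauchy–Schwarz and (B1) yield
$$\mathbb E\big[|G\phi|^2|G\phi'|^2\Delta(G\phi,G\phi')^{-n}\big]\le\Gamma q^{-2}\Delta(\phi,\phi')^{-n},\qquad\Gamma=e^{11n^2/D}.\tag{E3}$$
Since $n\le m/6$, we have $\Gamma\le\min\{\sqrt q,e^{2n}\}$.

Consider pairs $x\ne x'$ whose last disagreement is at step $\ell-i$. Their states are orthogonal at that step, and the products of their prefix probabilities sum to at most one. There are $q^{i-1}$ common continuations. By (E3), these pairs contribute at most $\Gamma(\Gamma/q)^{i-1}$ to the left side of
$$\mathbb E\sum_{x,x'}\mu(x)\mu(x')\max\{\Delta(u_x,u_{x'}),\sigma^2\}^{-n}\le5\Gamma.\tag{E4}$$
The pairs $x=x'$ contribute at most $\sigma^{-2n}\Gamma(\Gamma/q)^{\ell-1}\le\Gamma$. Summing the geometric series proves (E4).

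For a fixed circuit, let $p$ be the density of $\tilde u$ under $\mu$. Then $\int p^2$ is the $\mu\otimes\mu$ integral of the density of $\tilde u_x-\tilde u_{x'}$ at zero. Average over a common Haar rotation of all $u_x$. The difference is then a sum of two independent vectors, with densities bounded by $(2\pi\sigma^2)^{-n}$ and $(\pi|\hat u_x-\hat u_{x'}|^2)^{-n}$. Since $|\hat u_x-\hat u_{x'}|^2\ge\Delta(u_x,u_{x'})$, (E4) gives $\mathbb E\int p^2\le C^n$.

The even moments of the norm of a projection of $\sqrt D\hat u$ are at most those of the corresponding Gaussian vector. Hence $\mathbb E_Re^{|\tilde u|^2/4}\le4^n$, and so $\mathbb E\int p\gamma^{-1/4}\le C^n$. Hölder's inequality gives
$$\int_\Xi p\le\Big(\int p^2\Big)^{1/6}\Big(\int p\gamma^{-1/4}\Big)^{2/3}\gamma(\Xi)^{1/6}.$$
Taking expectations proves the claim for $\tilde u$. For $\tilde v$, apply this bound to each family in Lemma 8(2). The additional factor $|\mu|$ has mean one and is independent of the two integrals. ∎

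**Lemma 16 (Product measures fail the test).** *For subprobability densities $\alpha,\beta\le\Lambda\gamma$ on $\mathbb C^n$,*
$$\int\Phi_r(\tilde X)\,\alpha(\tilde u)\beta(\tilde v)\,d\tilde u\,d\tilde v\le Cr^6\Omega^6,\qquad\Omega^2=\frac{\Lambda^{2/j}}{js_{2j}^2}.$$

*Proof.* **Step 1: sums of independent variables.** For a complex random variable $Y$, put
$$\varphi_Y(\xi)=\mathbb Ee^{-2\pi i\,{\rm Re}(\bar\xi Y)},\qquad\mathcal H(Y)=\int_{\mathbb C}|\xi|^4|\varphi_Y(\xi)|^2d\xi .$$
We claim that independent $Y_1,Y_2$ satisfy
$$\mathbb E\,\Phi_r(Y_1+Y_2)\le Cr^6\mathcal H,\qquad\mathcal H:=\sqrt{\mathcal H(Y_1)\mathcal H(Y_2)}.\tag{E5}$$

By adding vanishingly small Gaussians, we may assume that their densities $a,b$ are smooth and positive. Let $f=a*b$, so that $\int|\xi|^4|\hat f|\le\mathcal H$. Expanding the exponential in $f_t=\int\hat f\,e^{-\pi^2t^2|\xi|^2}$ gives
$$f_t=f(0)+\tfrac14t^2\nabla^2f(0)+O(t^4\mathcal H).$$

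For either coordinate derivative $\partial$, integration by parts gives
$$\int\frac{(\partial a)^4}{(a+\epsilon)^2}=3\int\frac{(\partial a)^2\,\partial^2a}{a+\epsilon}.$$
Cauchy–Schwarz and $\epsilon\to0$ give $\int(\partial a)^4/a^2\le9\|\partial^2a\|_2^2\le C\mathcal H(Y_1)$. The same bound holds for $b$ and $Y_2$. Hölder's inequality with exponents $2,4,4$ now gives
$$|\partial^2f(0)|=\Big|\int(\partial a)(\zeta)\,(\partial b)(-\zeta)\,d\zeta\Big|\le C\sqrt{f(0)\mathcal H}.$$
Thus $|f_t-f(0)|\le f(0)/2+Ct^4\mathcal H$, and (C3) proves (E5).

**Step 2: splitting $\tilde X$.** Let $I=\{1,\dots,j\}$ and $I'=\{j+1,\dots,2j\}$. Condition on all coordinates except $\tilde u_I$ and $\tilde v_{I'}$. Up to a constant, $\tilde X$ is then the sum of the independent partial sums $Y_1$ over $I$ and $Y_2$ over $I'$. Adding a constant does not change $\mathcal H$.

Beckner's inequality [23] states that, on $\mathbb R^{2j}$ and for $p\ge2$ with conjugate exponent $p'$,
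$$\|\hat g\|_p\le\big(p'^{1/p'}/p^{1/p}\big)^j\|g\|_{p'} .$$
For a probability density $g$, it implies $\int|\hat g|^p\le(e/p)^j\|g\|_\infty$.

Let $u'$ denote the coordinates of $\tilde u$ outside $I$, with marginal density $\alpha'$. The conditional density $g$ of $\tilde u_I$ is at most $\Lambda\pi^{-j}\gamma(u')/\alpha'(u')$, where $\gamma$ also denotes the Gaussian marginal. The marginal density of $\tilde v_I$ is at most $\Lambda\pi^{-j}$. Moreover, $\varphi_{Y_1}(\xi)=\hat g((\xi s_i\tilde v_i)_{i\in I})$. Integrating over $\tilde v_I$ and then over $u'$ gives
$$\int|\varphi_{Y_1}(\xi)|^p\,\alpha\beta\le\Lambda^2\Big(\frac e{\pi^2p\,s_{2j}^2|\xi|^2}\Big)^j .$$

Take $p=j/2$. Hölder's inequality gives $\int|\varphi_{Y_1}(\xi)|^2\alpha\beta\le\min\{1,(\Omega/|\xi|)^8\}$. Hence $\int\mathcal H(Y_1)\,\alpha\beta\le C\Omega^6$, and the same holds for $Y_2$ by symmetry. Integrating (E5) finishes the proof. ∎

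*Proof of Theorem 13.* Choose $c$ so that $M\le r^{-j/24}$. We show that $\delta(K)\ge r^7$ whenever (E1) holds. Otherwise, Lemma 8(4) gives an admissible $Q$ with $\mathbb E\|P'-Q\|_1\le3r^7$.

Since $d_Q=1$, the density of $(\tilde u,\tilde v)$ under $Q$ is $\sum_h\pi_h\alpha_h\otimes\beta_h$. Here $\alpha_h,\beta_h$ are probability densities and $\mathbb E\sum_h\pi_h\le2$.

Set $\Lambda=MC_3^{6n}r^{-84}$. Let $\mathcal B$ be the event that $\alpha_h(\tilde u)>\Lambda\gamma(\tilde u)$ or $\beta_h(\tilde v)>\Lambda\gamma(\tilde v)$ for some $h$. Each of the two sets involved has Gaussian measure at most $M/\Lambda$. Lemma 15 gives $R(\mathcal B)\le2r^{14}$, and hence $\mathbb EP'(\mathcal B)\le3r^7$.

By (E1) and $j\ge2016$, we have $\Omega^6\le C/r$. Outside $\mathcal B$, Lemma 16 applies to every component of $Q$. Therefore
$$\mathbb E\int\Phi_r(\tilde X)\,dP'\le Cr^5+4r^{-2}(3r^7+3r^7)\le Cr^5 .$$
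On the other hand, Lemmas 8(3) and 9 and (E2) give
$$\mathbb E\int\Phi_r(\tilde X)\,dP'\ge c_1r^4-5r^{-4}\,\mathbb E_R\big[|X|^2|X-\tilde X|\big]\ge c_1r^4-20r^5 .$$
These bounds contradict each other for small $r_0$.

Lemma 14 now gives $\delta_*\ge r^{7+1/6}/2000\ge r^8$. Since $L\le60D\ln(1/r)$, Lemma 7 proves the theorem. ∎

*Proof of Theorem 2.* Take $r=(D/T)^{1/34}$ in Theorem 13. Classical generators with $cm\ln(T/D)$ bits then have expected best overlap at most $2e^{-\sqrt{T/D}}$.

For $T\ge D^2$ and $d_Q\le cm$ with a smaller constant, apply Lemma 6 with $\epsilon=1/T$. It removes the qubits at a cost of $O(d_Q\log T)$ bits, so the lower bound persists. Theorem 3 gives the upper bounds, and Markov's inequality gives the statement for typical circuits. ∎
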